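# Memory Lifetimes, Pattern Selection and Non-Gibbsian States in Partly-Synchronized Hebbian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hopfield–Hebb network with a fixed number $M$ of patterns and $N\to\infty$ nodes, when a random fraction $\rho$ of the nodes is updated at each step. The fixed points do not depend on $\rho$, but the rare transitions between them do. A memory with free-energy barrier $\Delta$ survives for a time $e^{NV}$, where $\Delta\le V\le(1+\rho)\Delta$ and $V/\Delta=1+\rho/2+O(\rho^2)$ for small $\rho$. For $M\le3$ uncorrelated patterns, the zero-temperature limit of $V/\Delta$ equals 1 up to $\rho=1-1/(2M)$ and then rises to 2. For each $0<\rho<1$ and low temperature, we construct a network with three correlated patterns in which sequential and parallel updating select the same pattern, while partial updating selects another. Finally, for $M\ge2$ uncorrelated patterns, every $0<\rho<1$ and every temperature below the critical one, the stationary state is not Gibbsian in the mean-field sense, although it is for both extreme updating rules.

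## 1. Introduction and definition of the model

Networks of noisy binary units are used as associative memories, as samplers and as optimizers. In each case one has to decide how many units act at once. Updating one unit and updating all of them both give reversible dynamics when the weights are symmetric. Marro, Torres, Cortes and Wemmenhove [1] interpolated between these rules by updating a fraction $\rho$ of the units. With depressing synapses they found behavior that depends strongly on $\rho$. With static Hebbian weights they found the same retrieval for all $\rho$, and regarded this parameter as largely irrelevant [1, 2], although they expected no effective Hamiltonian to exist.

Those observations concern typical trajectories, whereas forgetting is due to rare fluctuations. We therefore ask whether the degree of synchrony changes how long a Hebbian network keeps a memory, and which memory it ends up with. For a fixed number of patterns, we show that it always changes the first when $\rho$ is small, and that it can change the second for every $0<\rho<1$.

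Consider variables $\sigma_i=\pm1$, $i=1,\dots,N$, and $M$ patterns, stored as vectors $\xi_i\in\{\pm1\}^M$. The local fields are
$$h_i=N^{-1}\sum_{j\ne i}(\xi_i\cdot\xi_j)\,\sigma_j .$$
At each step, a uniformly random set of $n$ nodes is selected. Each selected node independently takes the value $\pm1$ with probability $\frac12(1\pm\tanh\beta h_i)$. We fix $M$ and $\beta$, let $N\to\infty$ with $n/N\to\rho\in(0,1]$, and put $q=1-\rho$. The stationary law is $\mu_N$.

Reversing both $\sigma_i$ and $\xi_i$ changes nothing, so we take $\xi_i^1=1$. Nodes with the same vector $\xi_k$ form a *block* $k$, whose fraction of the nodes is assumed to tend to $p_k>0$. Patterns may be correlated or repeated. We call them *uncorrelated* if all $2^{M-1}$ blocks have equal $p_k$, as happens almost surely for independent unbiased patterns.

The block means $m=(m_k)$ form a Markov chain on a cube $X$. Write $\langle x,y\rangle=\sum_kp_kx_ky_k$ and
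$$\pi=\sum_kp_km_k\xi_k,\qquad b_k=\xi_k\cdot\pi,\qquad E=\tfrac12|\pi|^2,\qquad T_k=\tanh\beta b_k .$$
Thus $-E$ is the energy per node. Typical trajectories follow the map $f(m)=qm+\rho T(m)$. Let $\Lambda=\log\cosh$, let $I$ be its Legendre transform, and set
$$F=\langle1,I(m)\rangle-\beta E,\qquad G=\beta E-\langle1,\Lambda(\beta b)\rangle .$$
The fixed points of $f$ are the critical points of the free energy $F$. They form a set $\mathcal C$ independent of $\rho$. One has $G\le F$, with equality on $\mathcal C$.

A *memory* is an isolated point $a$ of $\mathcal C$ that is a local minimum of $F$. We assume $\mathcal C\ne\{a\}$. Its *barrier* $\Delta(a)$ is the infimum of $\max F-F(a)$ over continuous curves from $a$ to $\mathcal C\setminus\{a\}$.

## 2. Some limiting cases and general relations

For $n=1$ one has $\mu_N\propto\exp(\frac\beta2\sum_i\sigma_ih_i)$, and for $n=N$ one has $\mu_N\propto\prod_i\cosh\beta h_i$ [3]. Up to constants, the law of $m$ then has rate function $F$ and $F+G$, respectively. This is the known doubling of the free energy in Little's model [4]. For intermediate $\rho$ we work with trajectories.

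**Cost of a step.** A *plan* $Q$ from $m$ to $m'$ is a joint law of the block $k$, the old value $\sigma$, the selection indicator $\chi$ and the new value $\sigma'$ of a node. It has block weights $p_k$ and block means $m_k,m'_k$, it satisfies $Q(\chi=1)=\rho$, and $\sigma'=\sigma$ when $\chi=0$. Let $\nu_u$ be the law on $\pm1$ with mean $u$, and let $H$ denote relative entropy. Define
$$P=p_k\,\nu_{m_k}(\sigma)\big[q\,1_{\chi=0,\,\sigma'=\sigma}+\rho\,1_{\chi=1}\,\nu_{T_k(m)}(\sigma')\big],\qquad L(m,m')=\min_QH(Q|P).$$
By the method of types [5], any fixed number of steps obeys a large deviation principle with speed $N$ and rate $\sum_tL(m_t,m_{t+1})$, uniformly in the starting point. The missing self-coupling only changes transition probabilities by bounded factors. We use three properties of $L$.

- It is lower semicontinuous, convex in $m'$, and zero only for $m'=f(m)$.
- Near $z\in\mathcal C$ it is $O(|m-z|^2+|m'-z|^2)$, because the nonzero weights of $P$ are bounded below there.
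- If $j\rho\ge1$, the least cost of $j$ steps is finite and continuous on $X\times X$. Indeed, sequences of $j$ matching plans form a polytope on which the cost is continuous, and the fibres of a linear map on a polytope vary continuously.

Let $V(m,m')$ be the infimum of the cost over finite paths. The compact analytic set $\mathcal C$ has finitely many components, each connected by rectifiable arcs. Subdividing these arcs shows that $V=0$ within a component. Also, $F$ is constant on each component.

**Time reversal.** Let $P^\dagger$ be the law that draws $\sigma'$ from $\nu_{m'_k}$ and then produces $\sigma$ by the rule in square brackets, still with $T(m)$. Put $\delta=m'-m$. For every plan,
$$H(Q|P)-H(Q|P^\dagger)=\langle1,I(m')-I(m)\rangle-\beta\langle b(m),\delta\rangle .$$
Hence
$$L=F(m')-F(m)+R,\qquad R=D+L^\dagger,\qquad D=\tfrac\beta2|\pi(\delta)|^2,\qquad L^\dagger=\min_QH(Q|P^\dagger).\tag1$$
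Since $F+D(m,\cdot)$ is convex, every $m''$ on the segment $[m,m']$ satisfies
$$F(m'')+D(m,m'')\le F(m)+L(m,m').\tag2$$

If $R=0$ then $m=qm'+\rho T(m)$, so $L=R=0$ forces $m=m'\in\mathcal C$. Thus $F$ decreases strictly along orbits of $f$ outside $\mathcal C$, in line with [6]. By compactness, $L+R$ is bounded below outside any neighborhood of $\mathcal C$. The cost of a path avoiding such a neighborhood therefore grows at least linearly with its length.

Direct expansion, with $b=b(m)$, $b'=b(m')$ and $T=T(m)$, gives
$$G(m')-G(m)=\beta\langle b(\delta),m-T\rangle+D-K,\qquad K=\langle1,\Lambda(\beta b')-\Lambda(\beta b)-\beta T\,b(\delta)\rangle\ge0.\tag3$$
For $m'=f(m)$ this becomes
$$G(m)-G(m')=(2/\rho-1)D+K.\tag4$$
So $G$ does not increase along orbits, and $G\ge\min F$. Consequently $F$ and $F+G$ have the same minimizers: *sequential and parallel updating select the same states.*

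**Long times.** The next lemma is Freidlin–Wentzell theory [7, 8] in the form we need.

**Lemma 1.**

(a) Under $\mu_N$, $m$ obeys a large deviation principle with a continuous rate function $U$. It is determined by $\rho,\beta$ and the $p_k,\xi_k$, and
$$U(m')=\min_m\,[U(m)+L(m,m')].\tag5$$

(b) Let $\mathcal A,\mathcal B$ be disjoint nonempty unions of components of $\mathcal C$, with $V(z,\mathcal A\cup\mathcal B)=0$ for all $z\in\mathcal C$. Then
$$\min_{z\in\mathcal A}[U(z)+V(z,\mathcal B)]=\min_{z\in\mathcal B}[U(z)+V(z,\mathcal A)].\tag6$$

(c) Start at a memory $a$, and let $\tau$ be the time to come within $\epsilon$ of $\mathcal C\setminus\{a\}$. As $N\to\infty$ and then $\epsilon\to0$, $N^{-1}\log\mathbb E\tau$ tends to $V(a):=V(a,\mathcal C\setminus\{a\})$.

*Proof.* Fix $\eta>0$ and small neighborhoods of the $r$ components. A direct passage from the neighborhood of $Z$ to that of $Z'$, starting at a given time, has probability at most $e^{-N(V(Z,Z')-\eta)}$. For passages of bounded length this follows from the large deviation principle, and longer ones are negligible by the linear growth of the cost.

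This gives the lower bound in (c). For the upper bound, from any state the chain reaches the target in bounded time with probability at least $e^{-N(V(a)+\eta)}$.

By compactness of $X$, every subsequence of $\mu_N$ has a further subsequence with a rate function $U$. Stationarity gives (5), and iterating (5) gives continuity. A backward sequence of minimizers in (5) has finite total cost, so it accumulates on $\mathcal C$. Thus $U(m)=\min_{z\in\mathcal C}[U(z)+V(z,m)]$.

For (b), consider the stationary probability of being near $\mathcal A$ and making the next visit to $\mathcal A\cup\mathcal B$ near $\mathcal B$. It is unchanged when the two sets are exchanged, since the two kinds of crossing alternate. Following a nearly optimal path shows that its exponent is at most the left side of (6), up to $O(\eta)$.

Conversely, by the hypothesis in (b), the next visit occurs before time $S=e^{2\eta N}$, except with superexponentially small probability. Cutting the trajectory at its last visits to neighborhoods leaves at most $r$ direct passages. There are at most $(rS)^r$ choices for their times and endpoints. This gives the opposite bound, and hence (6).

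Finally, let $U,U'$ be two subsequential limits. Let $\mathcal A$ be the part of $\mathcal C$ where $U-U'$ is largest. If $\mathcal B=\mathcal C\setminus\mathcal A$ were nonempty, (6) could not hold for both functions. So $U-U'$ is constant, and both have minimum zero. ∎

**One pattern.** For $M=1$ and $\beta>1$ the fixed points are $0$ and $\pm m_*$. Write $\ell$ for $L$, and $V_1(u)=V(m_*,u)$. This chain is ferromagnetic, hence stochastically monotone. Together with convexity, this gives $\ell(v,v')\ge\ell(s,s')$ whenever $v\ge s$ and $v'\le s'\le f(s)$.

Take a path from a point $v$ with $|v|\ge m_*$ to a point $u\in[0,m_*]$. Reflect it if $v<0$, and keep its successive record minima, truncated to $[u,m_*]$. The result is a decreasing path from $m_*$ to $u$ of no greater cost. So every such path costs at least $V_1(u)$, and $V_1$ is nonincreasing on $[0,m_*]$.

## 3. Some main results

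### Lifetimes

**Result 1.** *For every memory and every $0<\rho\le1$,*
$$\Delta\le V(a)\le\kappa\Delta,\qquad\kappa=\frac{2(1+\rho+\rho^2)}{2+\rho}\le1+\rho .$$
*Moreover, $V(a)=2\Delta$ at $\rho=1$, and $V(a)/\Delta=1+\rho/2+O(\rho^2)$ with a constant depending only on $\beta M$. For $M=1$, $\liminf_{\beta\downarrow1}V(a)/\Delta\ge2/(2-\rho)$.*

The last value is within 6% of $\kappa$ for all $\rho$. Result 2 will show that the lower constant 1 is optimal for each $\rho<1$.

*Proof.* The basin $\Omega$ of $a$ under $f$ is open, and its boundary is compact and invariant. A minimizer $z$ of $F$ on $\partial\Omega$ is therefore a fixed point. Every curve from $a$ to another fixed point crosses $\partial\Omega$. On the other hand, by (2), $F$ never exceeds its initial value on the polygon through an orbit, and orbits in $\Omega$ start arbitrarily near $z$. Thus $F(z)=F(a)+\Delta$. By (4), $F\ge G\ge F(z)$ on $\partial\Omega$.

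*Upper bound.* Take an orbit $m_t$ starting in $\Omega$ near $z$, and run it backward. For $m'=f(m)$, use the plan from $m'$ to $m$ obtained by exchanging $\sigma$ and $\sigma'$ in $P$. Its cost is
$$\langle1,I(m)-I(m')\rangle+\rho\big[\beta\langle b,T\rangle-\beta\langle b',m\rangle+\langle1,\Lambda(\beta b')-\Lambda(\beta b)\rangle\big],$$
which equals $F(m)-F(m')+\rho[G(m)-G(m')]-qD$.

Along the orbit, $T(m_{t+1})-T(m_t)=(\delta_{t+1}-q\delta_t)/\rho$. Convexity of $\Lambda$ and the Cauchy–Schwarz inequality give
$$K_t\le\beta\langle T(m_{t+1})-T(m_t),b(\delta_t)\rangle\le(D_t+D_{t+1}-2qD_t)/\rho .$$
Hence $\sum K_t\le2\sum D_t$. By (4), $\sum D_t$ is at least $\rho/(2+\rho)$ times the total fall of $G$. As $m_0\to z$, the falls of $F$ and $G$ both tend to $\Delta$. So $V(a)\le[1+\rho-q\rho/(2+\rho)]\Delta=\kappa\Delta$.

*Lower bounds.* If a step $m\to m'$ leaves $\Omega$, replace $m'$ by a point of $\partial\Omega$ on the segment $[f(m),m']$. By convexity this does not raise the cost. By (1), a path from $a$ to $\partial\Omega$ costs at least $\Delta+\sum R\ge\Delta$.

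To improve this, put $\theta=\rho/(2-\rho)$, $y=\beta b(\delta)/(2-\rho)$ and $e=m-qm'-\rho T$. Equation (3) becomes
$$R-\theta[G(m')-G(m)]=L^\dagger-\langle y,e\rangle+\theta K .$$
The variational formula for relative entropy, conditioned on $(k,\sigma')$, gives $L^\dagger\ge\langle y,e\rangle-\Gamma$. Here $\Gamma$ is the average over $(k,\sigma')$ of the centered log-moment generating function of $\sigma$ under $P^\dagger$, evaluated at $y_k$. So whenever $\Gamma-\theta K\le\eta D$ along the path, its cost is at least
$$\big(1+\theta/(1+\eta)\big)\Delta .$$
There are three cases.

- For $\rho=1$ one has $\Gamma=K$, so $\eta=0$.
- In general, $P^\dagger(\sigma\ne\sigma'\mid k,\sigma')\le\rho$, $|y_k|\le2\beta M$ and $\langle y,y\rangle\le2\beta MD$. So one may take $\eta=C(\beta M)\rho$.
- For $M=1$, paths may be confined to $[0,m_*]$, and $m_*\to0$ as $\beta\downarrow1$. Both $\Gamma$ and $\theta K$ are then $(1+o(1))\rho(2-\rho)y^2/2$, so $\eta=o(1)$. ∎

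### Low temperature

Let $0<\rho<1$. A corner $s$ of $X$ is *stable* if all the numbers $d_k(s)=s_kb_k(s)/(2M)$ are positive. For large $\beta$ there is then a memory $a_s$ exponentially close to $s$. For $0\le x\le q$ define
$$\varphi(x)=\int_0^x\log\frac{1-u}{q-u}\,du,\qquad\Psi(x)=\int_0^x\sqrt{8M\varphi(u)}\,du,$$
and extend both by constants outside this interval. The number $\varphi(x)$ is the mutual information between $\chi$ and membership of a set of mass $x$ none of whose nodes is selected. Put
$$v(d)=2M\beta\,[d^2+(d-q)_+^2]+\sqrt\beta\,\Psi(d).$$

**Result 2.** *Let $s$ be stable and $d_*=\min_kd_k(s)$. As $\beta\to\infty$,*
$$V(a_s)\ge v(d_*)-o(\sqrt\beta).$$
*If reversing block $k$ gives a stable corner $s'$, then*
$$V(a_s,a_{s'})\le v(d_k(s))+o(\sqrt\beta).$$
*Both estimates are uniform under small changes of the $p_k$.*

A node opposed to its field almost certainly returns if it is selected, so the selection must avoid such nodes. This costs entropy at every step, and it becomes impossible once their fraction exceeds $q$. The following lemma measures the entropy cost.

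**Lemma 2.** Fix $\eta>0$, a set $S$ of blocks and signs $s_k$. Let $d(m)$ be the fraction of all nodes that lie in $S$ and are opposed to $s$. Let $x(m)\le d(m)$ satisfy $|x(m')-x(m)|\le|\pi(\delta)|/(2\sqrt M)$. Suppose $s_kb_k\ge\eta$ for $k\in S$ at all points of a path, except possibly the last. Then, uniformly over such paths,
$$\sum R\ge\sqrt\beta\,[\Psi(x_{\rm end})-\Psi(x_{\rm start})]-o(\sqrt\beta).$$

*Proof.* Fix $\gamma>0$, and let $\Psi_\gamma$ be $\Psi$ with its argument truncated to $[\gamma,q-\gamma]$. It suffices to show, for large $\beta$, that every step has $R\ge(1-\gamma)\sqrt\beta\,[\Psi_\gamma(x')-\Psi_\gamma(x)]$.

Suppose a step violates this. Then $x<x'$, $x<q-\gamma$ and $x'>\gamma$. Since $R\ge D\ge2M\beta(x'-x)^2$ and $\Psi$ is Lipschitz, we get $x'-x=O(\beta^{-1/2})$ and $R=O(1)$. Then $|\pi(\delta)|=O(\beta^{-1/2})$, so $L=O(\sqrt\beta)$ by (1).

Being selected and opposed at the old time has $P^\dagger$-probability at most $e^{-2\beta\eta}$. The same event at the new time has $P$-probability at most $e^{-2\beta\eta}$. Both therefore have mass $o(1)$ in the optimal plan.

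So the nodes opposed at the new time have mass $d(m)+o(1)$, and only $o(1)$ of that mass is selected. Under $P^\dagger$ selection is independent of this set. Data processing gives $L^\dagger\ge\varphi(x')-o(1)\ge(1-\gamma)^2\varphi(x')$. Hence
$$R\ge2M\beta(x'-x)^2+(1-\gamma)^2\varphi(x')\ge(1-\gamma)\sqrt{8M\beta\varphi(x')}\,(x'-x),$$
a contradiction. ∎

*Proof of Result 2, lower bound.* Let $S$ contain all blocks, and put $x(m)=d_*-\min_ks_kb_k(m)/(2M)$. This function is convex and satisfies the hypotheses on $x$ in Lemma 2.

On the region $x\le\bar x:=d_*-\beta^{-3/4}$, $T$ is equal to $s$ up to $e^{-c\beta^{1/4}}$. So $f$ is a contraction of this region into $\{x<\bar x\}$, with fixed point $a_s$. As before, an escaping path may be stopped at $x=\bar x$. At that point
$$E(s)-E(m)=\langle s-m,b(m)\rangle+\tfrac12|\pi(s-m)|^2\ge2M\bar x^2 .$$
Thus $F$ has risen by at least $2M\beta d_*^2-o(\sqrt\beta)$.

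Let $j$ be the first time with $x\ge\min(q,d_*)-\eta$. By Lemma 2, the steps up to $j$ contribute at least $\sqrt\beta\,(\Psi(d_*)-O(\eta))$ to $\sum R$. This finishes the case $d_*\le q$.

For $d_*>q$, put $\tilde q=q+1/\beta$. We claim that every step satisfies
$$R\ge2M\beta\,[(x'-\tilde q)_+^2-(x-\tilde q)_+^2].\tag7$$
Only $\tilde q<x<x'$ needs proof, since otherwise $D$ suffices. In that case at least a mass $x-q$ of opposed nodes is selected. This event has $P^\dagger$-probability at most $\epsilon_0=e^{-4M\beta(d_*-x)}$. With $\lambda=4M\beta(x'-x)$, the variational formula gives
$$L^\dagger\ge\lambda(x-q)-\epsilon_0(e^\lambda-1)\ge\lambda(x-\tilde q),$$
because $x'\le\bar x$. Adding $D\ge2M\beta(x'-x)^2$ proves (7).

If $x_j\le\tilde q$, sum (7) after time $j$. If $x_j>\tilde q$, the step into $j$ exceeds (7) by at least $2M\beta\eta^2$, which dominates the $\Psi$ term. Letting $\eta\to0$ gives the bound.

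*Upper bound.* Go from $a_s$ to $s$ in boundedly many steps, aligning every selected node. This costs $O(1)$.

Next reverse nodes of block $k$. When their mass is $d$, increase it by $\sqrt{(\varphi(d)+\eta)/(2M\beta)}$, until it reaches $\min(q,d_k)$. Then make one step to $d_k+\beta^{-3/4}$. In each step, leave the reversed nodes unselected, select those about to be reversed, and spread the remaining selection uniformly over the other nodes.

The fields on the other blocks keep their signs, since both corners are stable. So every selected node agreed with its field before the step. It follows that $L^\dagger\le2\log2$ always, and that $L^\dagger\le\varphi(d)+o(1)$ in the small steps with $d\le d_k-\eta$.

The small steps thus contribute at most $\sqrt\beta\,(\Psi(d_k)+O(\sqrt\eta))$ to $\sum R$. The last step contributes $2M\beta(d_k-q)_+^2+o(\sqrt\beta)$. The rise of $F$ is at most $2M\beta d_k^2+O(1)$. The end point lies in the contraction region of $s'$, so it reaches $a_{s'}$ at no cost. ∎

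When the weakest block leads to a stable corner, the two bounds agree. The same energy estimates give $\Delta=2M\beta d_*^2+o(\beta)$, so
$$V(a_s)/\Delta\to1+(1-q/d_*)_+^2 .$$

For $M=1,2,3$ uncorrelated patterns this applies to each stored pattern, with $d_*=1/(2M)$. The neighboring corner is the antipattern, the other pattern, or a three-pattern mixture, respectively. The thresholds are therefore $\rho=\frac12,\frac34,\frac56$. For $M=2$ with a small block of weight $p$, one has $d_*=p/2$. So the ratio 1 is approached for every $\rho<1$.

### Selection of a pattern

Take three blocks $0,1,2$, with weights proportional to $(4,3+\epsilon,1)$. Store $A=(+,+,+)$ four times, $B=(+,-,-)$ three times and $C=(+,-,+)$ twice, so that $M=9$.

**Result 3.** *For every $0<\rho<1$ and all sufficiently large $\beta$, there is a small $\epsilon$ with the following properties. Up to sign, the network has exactly three memories, one near each pattern. The stationary law concentrates on the same memory for $n=1$ and for $n=N$, and on a different one for $n/N\to\rho$. If $\rho>29/36$, then $\epsilon$ can be chosen independently of $\beta$, and the pattern selected has strictly higher energy than the ground state.*

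*Proof.* With $y_k=p_km_k$, the fields are
$$b_0=9y_0-y_1+3y_2,\qquad b_1=-y_0+9y_1+5y_2,\qquad b_2=3y_0+5y_1+9y_2 .$$
At $\epsilon=0$ one finds:

| corner | $144\,(d_0,d_1,d_2)$ | $128E$ |
|---|---|---|
| $A$ | $(36,28,36)$ | $264$ |
| $B$ | $(36,36,12)$ | $264$ |
| $C$ | $(42,26,6)$ | $252$ |

The remaining corner $(+,+,-)$ is unstable and has no zero field.

At a local minimum of $F$, the diagonal of the Hessian gives $1-m_k^2\le1/(\beta Mp_k)$. So for large $\beta$ the only local minima are the three memories and their negatives. Any other fixed point has $V=0$ to a fixed point with smaller $F$. Hence (6) applies to any splitting of $\{A,B,C\}$, each letter standing for a pair of opposite memories.

Also, $U$ vanishes only at memories. Otherwise, apply (6) to the other components of $\mathcal C$ on which $U=0$, against the rest of $\mathcal C$. One side is zero, so some memory could be left at no cost, contradicting (2). Likewise, no point outside $\mathcal C$ is reached from a memory at no cost.

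One has $E_B-E_A=2p_0(p_1-3p_2)$, which has the sign of $\epsilon$. If $|\epsilon|=\beta^{-3/4}$, both extreme rules therefore select $B$ for $\epsilon>0$ and $A$ for $\epsilon<0$. Such an $\epsilon$ changes the estimates below only by $o(\sqrt\beta)$, and we omit errors of this order. Write $v_j=v(j/144)$ and $\Psi_j=\Psi(j/144)$.

Result 2 and (6), applied to $B$ against the rest, give
$$U_C-U_B\ge v_{12}-v_6>0.\tag8$$

*Case $\rho>29/36$.* The same splitting gives $U_B+v_{12}\ge\min(U_A+v_{28},\,U_C+v_6)$. Splitting $A$ from the rest gives $U_A+v_{28}\le U_C+v_{26}$. Hence
$$U_B-U_A\ge(v_{28}-v_{26})-(v_{12}-v_6).$$
The coefficient of $\beta$ on the right is a positive multiple of
$$\int_{26}^{28}x\,(1-144q/x)_+\,dx-\int_6^{12}x\,(1-144q/x)_+\,dx .$$
The weight $x\,dx$ has mass 54 on both intervals, and $0<144q<28$, so this is positive. It stays positive for a fixed small $\epsilon>0$. Thus $A$ is selected although $B$ is the ground state.

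*Case $\rho\le29/36$.* Put $E_*=E_A-18(28/144)^2$. We claim that
$$V(C,A)\ge\beta(E_C-E_*)+\sqrt\beta\,\Psi_{26},\qquad V(B,A)\ge\beta(E_B-E_*)+\sqrt\beta\,(\Psi_{10}+\Psi_{26}).\tag9$$

By symmetry, a path from $B$ or $C$ to $A$ may be taken to start with $b_0>0>b_1$. Its polygon first meets $b_0b_1=0$ at some point $m''$, on a step starting at $m_t$. By (1) and (2), the cost is at least
$$F(m'')-F(m_0)+\sum_{i<t}R_i+D(m_t,m'').$$

On the plane $b_1=0$, $E$ is a quadratic form in $(y_0,y_2)$ with positive coefficients. It is largest at $\pm(p_0,p_2)$, where it equals $E_*$. Similarly, $E\le E_A-18(36/144)^2<E_*$ on the plane $b_0=0$.

We may therefore assume that $b_0\ge\eta$ up to $m''$, since otherwise the cost is larger by order $\beta$. We may also assume that each $R_i$ and $D(m_t,m'')$ is $O(\sqrt\beta)$. Then $\pi$ moves by $o(1)$ per step.

Apply Lemma 2 with $S=\{0,1\}$ and $x=(b_1+26/8)/18$, stopping when $b_1$ first exceeds $-\eta$. The condition $x\le d$ holds because $y_2\le p_2$. Starting at any time with $x\le o(1)$, this yields $\sqrt\beta\,(\Psi_{26}-O(\eta))$. For $C$, start at time zero.

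For $B$, start at the first time when $x\ge0$ or $b_2>-\eta$. Before that time all three fields have the signs of $B$. Lemma 2, applied there to $(b_1+36/8)/18$ or to $(b_2+12/8)/18$, yields a further $\sqrt\beta\,(\Psi_{10}-O(\eta))$. This proves (9).

Now split $A$ from the rest in (6), and use $V(A,C)\le v_{28}$, (8) and (9):
$$U_A-U_B\ge\sqrt\beta\,\big[\min(\Psi_{10},\Psi_{12}-\Psi_6)-(\Psi_{28}-\Psi_{26})\big].$$
Put $c=\log(1/q)$. For $0\le x\le7/36$, which is at most $q$, we have $cx\le\varphi(x)\le\frac52cx$. The upper bound follows from $\varphi(x)\le(c+1)x$ if $c\ge1$, and from $\varphi'(x)\le cq/(q-x)$ if $c<1$.

In a common positive unit, it follows that
$$\Psi_{28}-\Psi_{26}\le2\sqrt{70}<17,\qquad\Psi_{12}-\Psi_6\ge\tfrac23(12^{3/2}-6^{3/2})>17,\qquad\Psi_{10}>21 .$$
So $B$ is selected. With $\epsilon=-\beta^{-3/4}$, both extreme rules select $A$. ∎

For a concrete example, take weights $(0.48,0.40,0.12)$ and $\rho=0.9$. The numbers $28,26,12,6$ over $144$ become $93,87,41,13$ over $450$. The first case of the proof shows that $A$ is selected at all low temperatures, while both extreme rules select $B$.

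### Absence of an effective Hamiltonian

Following the mean-field notion of [9], call the stationary state *Gibbsian* if the effective field
$$\log\big[\mu_N(\sigma^{i,+})/\mu_N(\sigma^{i,-})\big]$$
has a finite limit whenever $i$ stays in one block and $m(\sigma)$ tends to an interior point of $X$. Here $\sigma^{i,\pm}$ is $\sigma$ with node $i$ set to $\pm1$. The formulas of Section 2 show that this holds for $n=1$ and $n=N$.

When it holds, the convergence is locally uniform and the limit is continuous. Summing over successive reversals then shows that $U$ is continuously differentiable inside $X$.

For uncorrelated patterns, let $\mathbf u$ be the point with all coordinates equal to $u$. These points form the *axis* of the first pattern, and $\mathbf m_*$ is its retrieval state.

**Result 4.** *For $M\ge2$ uncorrelated patterns, every $\beta>1$ and every $0<\rho<1$, the function $U$ fails to be differentiable at some $\mathbf u$ with $0<u<m_*$. In particular, the stationary state is not Gibbsian.*

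*Proof.* On the axis $L=\ell$, by convexity. We first show that it is cheaper to leave the axis, and then that differentiability would forbid this.

*Step 1: $V(\mathbf m_*,\mathbf 0)<V_1(0)$.* Take nearly optimal decreasing one-pattern paths from $m_*$ to $0$. Center them where they cross $m_*/2$, and pass to a pointwise limit. This gives a nonincreasing minimizing path $(u_t)_{t\in\mathbb Z}$ from $m_*$ to $0$, of cost $V_1(0)$.

Let $r$ be the mean of the unselected nodes, and let $\alpha,\alpha'$ be the old and new means of the selected ones. Then
$$\ell(u,u')=\min\big\{qI(r)+\rho I(\alpha)-I(u)+\rho[I(\alpha')-\beta u\alpha'+\Lambda(\beta u)]\big\},$$
subject to $u=qr+\rho\alpha$ and $u'=qr+\rho\alpha'$. For $|u|,|u'|<1$ and $|u-u'|<2\rho$, the minimizer is interior and $\ell$ is smooth in $(u,u',\rho)$.

No step has $u_t-u_{t+1}=2\rho$. Otherwise, raise the end point of the last such step by $\epsilon$. This saves an amount of order $\epsilon\log(1/\epsilon)$ and costs $O(\epsilon)$.

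Put $g=I'(\alpha)$ and $\lambda=I'(\alpha')-\beta u$. At the minimum $I'(r)=g+\lambda$, and
$$\partial_{u'}\ell=\lambda,\qquad\partial_u\ell=g-I'(u)-\rho\beta(\alpha'-\tanh\beta u),$$
$$\partial_\rho\ell=\Lambda(g+\lambda)-\Lambda(g)-\Lambda(\beta u+\lambda)+\Lambda(\beta u).$$

Suppose $\partial_\rho\ell=0$ at every step. By strict convexity, each step has $g=\beta u$ or $\lambda=0$. If $\lambda=0$, then $u'=f(u)\ge u$, so $u$ is a fixed point and again $g=\beta u$. Thus $r=\alpha'=u'$ and $\alpha=\tanh\beta u$ at every step.

The stationarity condition $\partial_{u'}\ell(u_{t-1},u_t)+\partial_u\ell(u_t,u_{t+1})=0$ now reads $2u_t=u_{t-1}+u_{t+1}$. This is impossible for a bounded nonconstant path. So $\partial_\rho\ell\ne0$ at some step.

Split the nodes into two halves according to $\xi_i^2$. If their means are $u$ and $w$, their fields are also $u$ and $w$. Move the first half along $(u_t)$ while the second rests at $m_*$. Then move the second while the first rests at $0$. The total cost is $V_1(0)$.

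At the step just found, select a fraction $\rho+\gamma$ of the moving half and $\rho-\gamma$ of the resting half. Resting at a fixed point is free at any selection rate, and the unequal selection costs $O(\gamma^2)$. The total changes by $\frac12\gamma\,\partial_\rho\ell+O(\gamma^2)$, which can be made negative.

*Step 2: differentiability confines optimal paths to the axis.* Suppose $U$ is differentiable at every $\mathbf u$ with $0<|u|<m_*$. Sign changes of patterns $2,\dots,M$ permute the blocks transitively and preserve $U$, by Lemma 1(a). So the gradient at $\mathbf u$ has all components equal to one number $\lambda$.

Let $m$ be a minimizer in (5) for $m'=\mathbf u$, with optimal plan $Q$. Mixing $Q$ with a small amount of any other plan from $m$ shows that $Q$ minimizes $H(Q|P)-\lambda\,\mathbb E_Q\sigma'$. Hence
$$Q(\chi,\sigma'\mid k,\sigma)\propto P(\chi,\sigma'\mid k,\sigma)\,e^{\lambda\sigma'+\zeta\chi},$$
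with the same multiplier $\zeta$ in all blocks. It follows that $m'_k=\Theta(m_k,b_k)$ for a single function $\Theta$, strictly increasing in both arguments.

All the $m'_k$ are equal, so $(m_k-m_l)(b_k-b_l)<0$ whenever $m_k\ne m_l$. But the sum of these products over $k,l$ is a positive multiple of $|\pi(\tilde m)|^2$, where $\tilde m$ is $m$ minus its mean. Therefore $m$ lies on the axis. If $\lambda=0$, then $Q=P$ and $f(m)=\mathbf u$.

*Step 3: the contradiction.* Write $U(u)$ for $U(\mathbf u)$. Since $U$ does not increase along orbits, $U(u)\le U(0)$ for $|u|\le m_*$, and $U(u)\ge U(m_*)$ for $u\ne0$. The point $\mathbf m_*$ is a memory, because $\beta(1-m_*^2)<1$. Applying (6) to this point against the rest of $\mathcal C$ gives $U(m_*)+V(\mathbf m_*)\le U(0)$. So
$$J=\{u\in(0,m_*):U(u)<U(0)\}$$
is nonempty.

From $u\in J$, follow minimizers of (5) backward. Along this path $U\le U(u)<U(0)$, so it stays away from $0$. By Step 2, it stays on the axis until it leaves $(-m_*,m_*)$, or else it accumulates at $\pm m_*$. By the one-pattern bound of Section 2,
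$$U(u)=U(m_*)+V_1(u)\qquad(u\in J).$$
The inequality "$\le$" holds on all of $[0,m_*]$, and $V_1$ is nonincreasing. So $J=(u_0,m_*)$ for some $u_0\ge0$.

Suppose $u_0>0$. Then $U$ is constant on $[0,u_0]$, so its gradient at $u_0$ vanishes. The only minimizing predecessor of $u_0$ is then $f^{-1}(u_0)\in(0,u_0)$. Minimizing predecessors of points $u\downarrow u_0$ lie on the axis and converge to it. They therefore have $U=U(0)>U(u)$, contradicting (5).

So $u_0=0$. Letting $u\downarrow0$ gives $U(0)=U(m_*)+V_1(0)$. But $U(0)\le U(m_*)+V(\mathbf m_*,\mathbf 0)$, which contradicts Step 1. ∎

## 4. Discussion

In summary, the degree of synchrony leaves the fixed points of a Hebbian network unchanged but alters their stability against noise. For a fixed number of patterns it never lowers the lifetime exponent below the barrier, and it at most doubles it. To first order in $\rho$, the gain is the same for all memories. Beyond that order it depends on the escape route, and it can reverse the ranking of two memories. Results 3 and 4 show that agreement between the sequential and parallel rules does not carry over to the rules between them.

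The closest earlier work concerns Trouvé's partially parallel annealing, in which the sites of a finite system are selected independently. Ferrari, Frigessi and Schonmann [10] gave examples where its zero-temperature limit misses the ground states. Fukushima-Kimura and Sakai [11] recently studied this issue for fully parallel automata with pinning, and [12] compares metastability under the two extreme rules. Here the limit $N\to\infty$ is taken first, the weights are Hebbian, and both extreme rules do find the ground state.

Several of the ideas used have older sources. Nondifferentiable nonequilibrium potentials were described by Graham and Tél [13], and symmetry-breaking escape paths by Maier and Stein [14]. The uniqueness argument in Lemma 1 is the one for max-balanced graphs [15]. In Result 4 the symmetry breaks for a reason particular to the rule of [1]: a resting part of the network can absorb the excess or deficit of updates that suits the moving part. That proof, like the threshold in Result 2, uses the fact that exactly $n$ nodes are selected.

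Some questions remain open. The best upper constant in Result 1 lies between $2/(2-\rho)$ and $\kappa$, and we have not determined it. Result 4 does not cover a single pattern or $\beta\le1$. We have also not treated depressing synapses, or a number of patterns growing with $N$.
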